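# The size of conic relaxations for rational functions with nonnegative coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how large a single convex program must be if it is to minimize, over the positive orthant and to relative accuracy $\epsilon$, every quotient of two polynomials with nonnegative coefficients. The number of variables is fixed. First, for coefficients in the range of a floating point format with $B$ exponent bits, we construct a semidefinite program of size polynomial in the degree and $1/\epsilon$, and linear in $B$. Allowing copies of one three-dimensional cone over an infinite polygon removes the restriction on the range. Second, we show that the usual cones cannot replace this one. For unrestricted quartics in three variables, some semidefinite block must have order $\exp(\Omega(\epsilon^{-1/4}))$, however many blocks, exponential cones and power cones are used. For sextics in two variables the bound is $\exp(\Omega(\epsilon^{-1/6}))$. Third, in these two cases a semidefinite program below the exponential bound must have size at least a power of $B$.

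**Keywords** Rational function · Sum of squares · Extended formulation · Exponential cone · Relative accuracy · O-minimal structure

## 1 Introduction

We study the problem

$$r^*=\inf_{x\in\mathbb R^n_{>0}}\ \frac{f(x)}{g(x)},\tag{1.1}$$

where $f$ and $g$ are nonzero polynomials of degree at most $D$ with nonnegative coefficients. Call a polynomial *copositive* if it is nonnegative on $\mathbb R^n_{>0}$. Every polynomial is a difference $f-g$ of this kind, so (1.1) contains the general copositivity problem. Relative accuracy is the natural goal, because small relative changes in the coefficients cause a small relative change in $r^*$.

Jibetean and de Klerk [12] and Nie, Demmel and Gu [16] bound the minimum of a rational function by the largest $\gamma$ for which $f-\gamma g$ is a sum of squares (SOS). This is exact for $n=1$, but not in general. The convergence theorems in [16] for higher relaxations need a compact feasible set and conditions on the common zeros of $f$ and $g$. They give no order that works for all instances. The last section of [16] suggests two further tools: power substitutions, and linearized products of constraints. We ask whether one relaxation of moderate size can be accurate for all instances of (1.1) at once.

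By a *relaxation* we mean a set of copositive polynomials of the form

$$C=\{\pi(w):\ w\in\mathbb R^k,\ \mathcal A_1(w)\in K_1,\dots,\mathcal A_l(w)\in K_l\}\subset\mathbb R[x]_D.\tag{1.2}$$

Here $\pi$ and the $\mathcal A_i$ are affine. Each $K_i$ is either a cone of positive semidefinite matrices (a *block*) or a closed convex cone in $\mathbb R^3$. Linear equations can be eliminated and are free. The *size* is the sum of the orders of the blocks plus the number of other cones. If all the cones are blocks, $C$ is a *semidefinite* relaxation. The resulting lower bound is

$$r_C=\sup\{\gamma:\ f-\gamma g\in C\}\le r^*.$$

The set $C$ does not depend on $f$ and $g$, so their coefficients may themselves be decision variables. Examples are the SOS relaxation, its variants with a fixed multiplier or power substitution, and the relative entropy relaxation of [8].

We call $C$ *$\epsilon$-accurate* on a class of instances if $r_C\ge(1-\epsilon)r^*$ for each of them. An instance has *range $B$* if its nonzero coefficients lie in $[2^{-2^B},2^{2^B}]$, as in a floating point format with about $B$ exponent bits. Sampling $\log x$ on a grid gives a linear program whose size is exponential in $B$. We prove the following.

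* For fixed $n$, a semidefinite relaxation of size $B\,\epsilon^{-n/2}(2D\log_2(1/\epsilon))^{O(1)}$ is $\epsilon$-accurate on all instances of range $B$. The factor $B$ and the restriction on the range both disappear if we allow the cone
$$\mathcal P=\{(c_0,c_1,c_2):\ c_0+c_1z+c_2z^2\ge0\ \text{ for all } z\in2^{\mathbb Z}\}.$$
Nothing is assumed about attainment or common zeros (Theorem 2.1).
* Let $n\ge3$ and $D\ge4$. Suppose a relaxation is $\epsilon$-accurate on all instances and its three-dimensional cones are definable in one o-minimal structure, as exponential and power cones are. Then it has a single block of order $\exp(\Omega(\epsilon^{-1/4}))$. For $n=2$ and $D\ge6$ the same holds with $\epsilon^{-1/6}$ (Theorem 3.1).
* In these cases, a semidefinite relaxation that is $\epsilon$-accurate on range $B$ either has that exponential size or has size $B^{\Omega(1)}$ (Theorem 4.1).

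Thus (1.1) has semidefinite approximation schemes that are polynomial in the word length, but none that is polynomial independently of it.

The closest earlier work concerns exact representations. Scheiderer [20] proved that cones of nonnegative polynomials are in general not spectrahedral shadows. Bodirsky, Kummer and Thom [5] proved that the nonnegative polynomials with a given support form one exactly when a fixed power substitution makes all of them SOS. We borrow from [20] the idea of magnifying a certificate near a point, and from [5] the use of extreme diagonal scalings. Averkov [1] and Saunderson [19] bound the block order of exact lifts by arguments about faces. The size bounds of [14,15] apply to approximations, but grow with the number of variables.

Our construction combines the power substitution with a discretization, in the spirit of Bienstock and Muñoz [4], who work on the unit cube. Its cuts are multiplicative versions of the quadratic cuts for integer variables in [7]. The compression of a polygon by reflections is due to Ben-Tal and Nemirovski [3]; see also [13].

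We use the following notation. $\mathbb R[x]_D$ is the space of polynomials of degree at most $D$. For $p=\sum c_ax^a$ we put $|p|=\sum|c_a|x^a$, and $\|p\|_1=\sum|c_a|$. The entrywise product of vectors is $\lambda\circ x$, the vector of ones is $\mathbf 1$, and the trace inner product is $U\bullet V$. Throughout, $0<\epsilon\le1/2$ and $B,D\ge1$.

Section 2 gives the construction. Section 3 proves the exponential lower bound, and Section 4 its version for bounded range. Section 5 lists some open questions.

## 2 A relaxation of polynomial size

In this section we write $x=\mu\circ z^N$, where $\mu$ is a vector of "mantissas" and each $z_i$ is a power of two. The mantissas are enumerated, and only the choice of $z$ is relaxed.

Put

$$H=(n+2)(D+1)^{n+1},\qquad \rho=6H+6+\lceil\log_2(1/\epsilon)\rceil,\qquad R=3H\rho,\qquad N=6H^3\rho .$$

Let $\mathcal Q_\Lambda\subset\mathbb R[z]_{ND}$ be the convex cone generated by those polynomials of degree at most $ND$ that have one of the forms

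$$z^\alpha h(z)^2,\qquad z^\alpha(z^\eta-2^k)(z^\eta-2^{k+1})\quad(\eta\in\mathbb Z^n,\ k\in\mathbb Z,\ |k|\le\Lambda).\tag{2.1}$$

We call the second kind *cuts*. Let $\mathcal Q_\infty$ be the cone obtained by using all $z^\alpha q(z^\eta)$, $q\in\mathcal P$, in place of the cuts. It contains every $\mathcal Q_\Lambda$.

All these polynomials are nonnegative on $(2^{\mathbb Z})^n$. For finite $\Lambda$ the cone $\mathcal Q_\Lambda$ is closed, since it is a finite sum of closed cones that lie in one closed pointed cone.

Let $Q=\lceil D/\sqrt\epsilon\,\rceil$ and $\mathcal M=\{2^{i/Q}:0\le i<NQ\}^n$. Our relaxation is

$$C_\Lambda=\Big\{e^{\epsilon/8}f'-g':\ \begin{array}{l}f',g'\in\mathbb R[x]_D\text{ have nonnegative coefficients,}\\ (f'-g')(\mu\circ z^N)\in\mathcal Q_\Lambda\text{ for every }\mu\in\mathcal M\end{array}\Big\}.\tag{2.2}$$

**Theorem 2.1** *There is a constant $c$, depending only on $n$, such that the following hold with $\Xi=(2D\log_2(1/\epsilon))^c$.*

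(i) *Every member of $C_\Lambda$ is copositive, for finite or infinite $\Lambda$.*

(ii) *$C_\infty$ is $\epsilon$-accurate on all instances of (1.1). It has size at most $\epsilon^{-n/2}\Xi$, and uses only copies of $\mathcal P$ and blocks of order at most $\Xi$.*

(iii) *There is a semidefinite relaxation of size at most $B\epsilon^{-n/2}\Xi$ that is $\epsilon$-accurate on all instances of range $B$.*

The main step is a certificate whose degree is logarithmic in $1/\epsilon$ and independent of the coefficients.

**Proposition 2.2** *Let $w=\sum_{i=1}^tw_ix^{a_i}\in\mathbb R[x]_D$, with distinct $a_i$ and all $w_i>0$. Let $p=\sum_i\theta_iw_ix^{a_i}$ be copositive, with $|\theta_i|\le1$. If*
$$\Lambda\ge2+\max_{i,l}|\log_2(w_i/w_l)|/N,$$
*then $(p+\frac\epsilon4w)(z^N)\in\mathcal Q_\Lambda$.*

*Proof* We may take $\Lambda$ finite. Note that $t\le H$. Put $X_i=w_iz^{Na_i}$, and let $L$ be a linear functional that is nonnegative on $\mathcal Q_\Lambda$. Then $L$ is nonnegative on monomials. By separation, it suffices to prove

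$$\sum_i\theta_iL(X_i)\ge-\epsilon/4\qquad\text{when}\qquad\sum_iL(X_i)=1.\tag{2.3}$$

Consider the numbers $L(\prod_iX_i^{\beta_i/N})$ for $\beta\in\mathbb N^t$ with $|\beta|=N$. Moving exponent from one index to another, one unit at a time, produces a convex sequence, because each second difference is the value of $L$ on a monomial times a square. So the maximum is attained when $\beta$ has one nonzero entry, and

$$L\Big(\prod_iX_i^{\beta_i/N}\Big)\le1.\tag{2.4}$$

*Step 1: grouping the terms.* Mark the residues of the numbers $\log_2w_i$ on the circle $\mathbb R/N\mathbb Z$. Since $N>tR$, some gap between consecutive residues is longer than $R$. Cutting at all such gaps divides the indices into classes, each occupying an arc of length at most $tR$.

Fix a class $J$, and let $\vartheta\in\mathbb R$ represent the upper end of its arc. For every index $l$, in $J$ or not, write

$$\log_2w_l=\vartheta+N\kappa_l-\sigma_l,\qquad\kappa_l\in\mathbb Z,\quad0\le\sigma_l<N.$$

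The length of the arc and the gaps on its two sides give

$$\sigma_l\le N-R\ \ (\text{all }l),\qquad\sigma_i\le tR\ \ (i\in J),\qquad\sigma_l\ge\sigma_i+R\ \ (i\in J,\ l\notin J).\tag{2.5}$$

With $Z_l=2^{\kappa_l}z^{a_l}$ we have $X_l=2^{\vartheta-\sigma_l}Z_l^N$.

For $i\in J$ put $\zeta_l=Z_l/Z_i$ and $E_i[\Phi]=L(X_i\Phi)$, where $\Phi$ is a polynomial of degree at most $N$ in the $\zeta_l$. Inside $E_i$, the $\zeta_l$ always refer to this $i$; in particular $\zeta_i=1$. By (2.4) and (2.5),

$$E_i[1]\le1,\qquad E_i[\zeta^\beta]\le2^{N-R}\quad(|\beta|=N).\tag{2.6}$$

*Step 2: using the cuts.* Let $l\ne i$, and let $M$ be a monomial in the $\zeta$'s other than $\zeta_i,\zeta_l$. Put $q=N-\deg M$ and $y_k=E_i[M\zeta_l^k]$ for $0\le k\le q$.

Up to positive constants, the products of $X_iM\zeta_l^k$ with $(\zeta_l-1)(\zeta_l-2)$ and with $(\zeta_l-1)(2\zeta_l-1)$ are cuts. They lie in $\mathcal Q_\Lambda$ because $|\kappa_i-\kappa_l|+1\le\Lambda$. Hence the differences $d_k=y_{k+1}-y_k$ satisfy $d_{k+1}\ge2d_k$ and $d_{k+1}\ge d_k/2$. Since all $y_k\ge0$, we get $-2^{-k}y_0\le d_k\le2^{k+1-q}y_q$. Summing gives

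$$-2^{1-k}y_0\le y_{k'}-y_k\le2^{1+k'-q}y_q\qquad(0\le k\le k'\le q).\tag{2.7}$$

If $\deg M+k'\le2H\rho$, the right side is at most $2^{1-\rho}$ by (2.6). Introducing the variables one at a time, we obtain

$$E_i[\zeta^\beta]\le1+t2^{1-\rho}\le2\qquad(|\beta|\le2H\rho).\tag{2.8}$$

In the same range of degrees, (2.7) now gives $|y_{k'}-y_\rho|\le2^{2-\rho}$ for $k'\ge\rho$.

Thus the quantities $\xi_l=\zeta_l^\rho$ behave almost like $0/1$ variables. Precisely, let $\Phi$ be a formal polynomial of degree at most $2H$ in $\xi_1,\dots,\xi_t$, and let $\bar\Phi$ be the multilinear polynomial that agrees with it on $\{0,1\}^t$. Then

$$|E_i[\Phi]-E_i[\bar\Phi]|\le\delta\|\Phi\|_1,\qquad\delta:=t2^{2-\rho}.\tag{2.9}$$

*Step 3: masses of patterns.* For $S\subset\{1,\dots,t\}$ and $i\in S\cap J$, put

$$e_S=\prod_{l\in S}\xi_l\prod_{l\notin S}(1-\xi_l),\qquad\nu_i(S)=E_i[e_S].$$

The polynomial $X_ie_S^2$ is a monomial times a square, so $E_i[e_S^2]\ge0$. Together with (2.8) and (2.9), this gives

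$$\sum_{S\ni i}\nu_i(S)=L(X_i),\qquad-4^t\delta\le\nu_i(S)\le2^{t+1}.\tag{2.10}$$

Next let $i,j\in S\cap J$ be distinct, with $\sigma_j\le\sigma_i$. We claim that

$$|\nu_i(S)-2^{\sigma_j-\sigma_i}\nu_j(S)|\le2^t\delta.\tag{2.11}$$

For $S'\supset S$, let $M=\prod_{l\in S'\setminus\{i,j\}}\xi_l$ and $y_k=E_j[M\zeta_i^k]$, with $q$ as in Step 2. Comparing the exponents of the $Z_l$ shows that

$$E_j\Big[\prod_{S'}\xi_l\Big]=y_\rho,\qquad E_i\Big[\prod_{S'}\xi_l\Big]=2^{\sigma_j-\sigma_i}y_{q-\rho},\qquad E_i[M]=2^{\sigma_j-\sigma_i}y_q.$$

By (2.8), both $y_0$ and $2^{\sigma_j-\sigma_i}y_q$ are at most 2. So (2.7) gives $2^{\sigma_j-\sigma_i}|y_{q-\rho}-y_\rho|\le2^{2-\rho}$. Expanding $e_S$ proves (2.11).

*Step 4: patterns that do not occur.* Call $S$ *realizable* if there is $(u_0,u)\in\mathbb R^{n+1}$ with

$$\kappa_l+u_0+a_l\cdot u=0\ \ (l\in S),\qquad\kappa_l+u_0+a_l\cdot u\le-1/H\ \ (l\notin S).\tag{2.12}$$

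We use the following form of Farkas' lemma [18, Theorem 22.6]. If a linear subspace misses a product of intervals, then some vector of minimal support in its orthogonal complement has negative inner product with every point of that product.

So if $S$ is not realizable, there is a vector $v$ of minimal support with $\sum_lv_l(1,a_l)=0$ such that

$$v_l\ge0\ \ (l\notin S),\qquad k:=\sum_lv_l\kappa_l>-\frac1H\sum_{l\notin S}v_l.$$

It has at most $n+2$ nonzero entries. By Cramer's rule and Hadamard's inequality we may take them to be integers of modulus at most $(D+1)^{n+1}$, so $\sum|v_l|\le H$. Therefore the integer $k$ is nonnegative, and $k\ge1$ if $v$ is supported in $S$.

Split $v=v^+-v^-$ into its positive and negative parts. As functions of $z$,

$$e_S\,\xi^{v^-}=2^{-k\rho}e_S\,\xi^{v^+}.$$

On $\{0,1\}^t$ the left side equals $e_S$, while the right side equals $c'e_S$ for some $0\le c'\le1/2$. Now (2.9) yields

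$$|\nu_i(S)|\le2^{t+2}\delta\qquad\text{if $S$ is not realizable.}\tag{2.13}$$

*Step 5: patterns that do occur.* For $S$ meeting $J$, choose $j\in S\cap J$ with $\sigma_j$ least, and put

$$\Theta(S)=\sum_{i\in S\cap J}\theta_i2^{\sigma_j-\sig_i}.$$

Then $|\Theta(S)|\le t$. Suppose $S$ is realizable, and evaluate at $z=2^u$ with $u$ as in (2.12).

For $i\in S\cap J$ we have $X_i/X_j=2^{\sigma_j-\sigma_i}$. For $l\notin J$ we have $X_l/X_j\le2^{-R}$ by (2.5). For $l\in J\setminus S$ we have $X_l/X_j\le2^{tR-N/H}\le2^{-R}$. Since $p$ is copositive, it follows that

$$\Theta(S)\ge-t2^{-R}\ge-\delta.$$

Combining this with (2.10), (2.11) and (2.13), we find for every $S$ meeting $J$ that

$$\sum_{i\in S\cap J}\theta_i\nu_i(S)\ \ge\ \Theta(S)\nu_j(S)-t2^t\delta\ \ge\ -t4^{t+1}\delta.$$

Sum over the at most $2^t$ sets $S$, and then over the at most $t$ classes $J$. By (2.10),

$$\sum_i\theta_iL(X_i)\ge-16\,t^3\,8^t\,2^{-\rho}\ge-2^{6t+4-\rho}\ge-\epsilon/4.$$

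This is (2.3). □

*Proof of Theorem 2.1* (i) For $f',g'$ as in (2.2), we have $f'\ge g'$ on the grid $(2^{\mathbb Z/Q})^n$. Given $x>0$, round each $\ln x_i$ independently and without bias to one of the two adjacent multiples of $(\ln2)/Q$. Let $\hat x$ be the resulting random grid point. Jensen's inequality and Hoeffding's lemma give, for $|a|\le D$,

$$x^a\le\mathbb E\,\hat x^a\le e^{D^2/(8Q^2)}x^a\le e^{\epsilon/8}x^a.$$

Hence $e^{\epsilon/8}f'(x)\ge\mathbb Ef'(\hat x)\ge\mathbb Eg'(\hat x)\ge g'(x)$.

(ii) For each $\mu\in\mathcal M$, apply Proposition 2.2 to

$$p=(f-r^*g)(\mu\circ x),\qquad w=(f+r^*g)(\mu\circ x).$$

It shows that $f'=e^{-\epsilon/8}f$ and $g'=\gamma g$ satisfy (2.2), where

$$\gamma=e^{-\epsilon/8}\,\frac{1-\epsilon/4}{1+\epsilon/4}\,r^*\ge(1-\epsilon)r^*.$$

There are $(NQ)^n$ mantissas. Each needs $2^n$ blocks of order at most $(ND+1)^n$, one for each parity of $\alpha$, and at most $(ND+1)^{2n}$ copies of $\mathcal P$. The sign conditions on $f',g'$ add at most $2H$ blocks of order one. This gives the stated size.

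(iii) Let the instance have range $B$. Then $r^*\le f(\mathbf 1)/g(\mathbf 1)\le H2^{2\cdot2^B}$. If $r^*>0$, the exponents of $g$ lie in the Newton polytope of $f$. Each monomial of $g$ is then at most the largest monomial of $f$, so $r^*\ge2^{-2\cdot2^B}/H$. It follows that any finite $\Lambda\ge2^B+D+3$ suffices in the proof of (ii).

It remains to describe the cuts for one pair $(\alpha,\eta)$ with $O(\log\Lambda)$ linear inequalities. They are positive multiples of $z^\alpha(2^{k+1}-3z^\eta+2^{-k}z^{2\eta})$. After a shift of $k$, which is a diagonal linear map, they generate the cone over a polygon

$$\Pi_i=\operatorname{conv}\{(2^k,2^{-k}):0\le k<2^i\},\qquad i=O(\log\Lambda).$$

Here we enlarge the set of cuts slightly if necessary, which does not affect (i). With $j=2^{i+1}-1$,

$$\Pi_{i+1}=\{(\phi,\psi)+\tau(2^j,-1):\ (\phi,\psi)\in\Pi_i,\ \ 0\le\tau\le\psi-2^{-j}\phi\}.$$

Indeed, the right side is convex, and it is the union of the segments joining the points of $\Pi_i$ to their images under $(\phi,\psi)\mapsto(2^j\psi,2^{-j}\phi)$. This linear map sends vertex $k$ to vertex $j-k$. Each doubling therefore costs two inequalities, and passing to the cone costs one more. □

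**Remark 2.3** Taking $w=|p|$ in the same argument shows that $p+\epsilon|p|\in C_\infty$ for every copositive $p\in\mathbb R[x]_D$, whatever the signs of its coefficients. So $C_\infty$ certifies copositivity with a componentwise relative backward error of $\epsilon$.

**Example 2.4** The function $(x_1^4+x_1^2+x_2^6)/(x_1^2x_2^2)$ from [16, Example 2.10] has a numerator and a denominator that both vanish at the origin. Theorem 2.1 applies to it directly. The same relaxation $C_\infty$ also handles every other choice of positive coefficients for these monomials.

## 3 Lower bounds for tame relaxations

In this section we show that the infinitely many corners of $\mathcal P$ are essential.

Fix an o-minimal expansion of the real field. We call a relaxation *tame* if its cones are definable in it. Semialgebraic cones, the exponential cone and all power cones are definable in the real exponential field, which is o-minimal [21]. We use four standard facts from [9]:

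* definable subsets of $\mathbb R$ are finite unions of points and intervals;
* definable choice holds;
* a bounded definable function of $\tau$ has a limit as $\tau\to\infty$;
* a definable function is continuous on a dense open set.

**Theorem 3.1** *There is an absolute constant $c>0$ with the following property. Let $C$ be a tame relaxation that is $\epsilon$-accurate on all instances of (1.1), and let all its blocks have order at most $s$, where $s\ge1$.*

(i) *If $n\ge3$ and $D\ge4$, then $2s\ge\exp(c\epsilon^{-1/4})$.*

(ii) *If $n\ge2$ and $D\ge6$, then $2s\ge\exp(c\epsilon^{-1/6})$.*

*The number of cones in $C$ is arbitrary.*

Intersecting $C$ with a subspace, we may assume that $D=2d$ and that $(n,d)$ is $(3,2)$ or $(2,3)$. Let $P$ be the Choi–Lam or the Motzkin polynomial, respectively:

$$1+v_1^2v_2^2+v_2^2v_3^2+v_3^2v_1^2-4v_1v_2v_3,\qquad1+v_1^4v_2^2+v_1^2v_2^4-3v_1^2v_2^2.$$

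Both are nonnegative on $\mathbb R^n$ and vanish at $\mathbf 1$.

Adding a constant does not make $P$ SOS, by the usual Newton polytope argument [17]. The squared polynomials could only involve $1,v_1v_2,v_2v_3,v_3v_1$ in the first case, and $1,v_1v_2,v_1^2v_2,v_1v_2^2$ in the second. These cannot produce the negative term.

For $0<\delta\le1$ put

$$p_\delta(x)=\delta^{2d}P\Big(\frac{x-\mathbf 1}\delta\Big),\qquad g=K\Big(1+\sum_ix_i\Big)^{2d},\qquad f_\delta=g+p_\delta,\qquad F_\delta=p_\delta+\delta^{2d}g.$$

The integer $K$ is chosen, independently of $\delta$, so that all coefficients of $f_\delta$ are at least 1. For every $\lambda>0$, the instance $f_\delta(\lambda\circ x)/g(\lambda\circ x)$ has $r^*=1$. Theorem 3.1 will follow from the next statement.

**Proposition 3.2** *There is an absolute constant $c_0>0$ such that the following holds. If a tame relaxation with blocks of order at most $s$ contains $F_\delta(\lambda\circ x)$ for all $\lambda>0$, then $\delta\ln(2s)\ge c_0$.*

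### 3.1 Certificates invariant under scaling

An *exponential sum of order at most $m$* is a function $\sum_jq_j(u)e^{b_j\cdot u}$ with real vectors $b_j$ and real polynomials $q_j$ satisfying $\sum_j(1+\deg q_j)\le m$. Its restriction to a line again has order at most $m$.

**Lemma 3.3** *Suppose a tame relaxation with blocks of order at most $s$ contains $F(\lambda\circ x)$ for all $\lambda>0$. Then*
$$F(e^u)=\int h_\omega(u)^2\,d\omega$$
*for a measurable family of exponential sums $h_\omega$ of order at most $s^2+1$ and a positive measure $d\omega$.*

*Proof* We start with the usual factorization of a lift [11]. Restrict $w$ in (1.2) to the affine hull of the feasible set, and choose $w_0$ in its relative interior. Replace each $K_i$ by its smallest face containing $\mathcal A_i(w_0)$. This does not change $C$, blocks remain blocks, and Slater's condition now holds.

For each $x>0$, conic duality gives $V_i(x)\in K_i^*$ and $v(x)\ge0$ such that

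$$\pi(w)(x)=v(x)+\sum_i\langle\mathcal A_i(w),V_i(x)\rangle\quad\text{for all }w.\tag{3.1}$$

We choose these definably in $x$. For a block and feasible $w$, the summand equals $\|\mathcal A_i(w)^{1/2}V_i(x)^{1/2}\|_F^2$. So there are finitely many spaces $W_i$ of definable functions with the following property.

> (∗) Each $F(\lambda\circ x)$ is a sum of one function $\phi_i$ for each $i$. Depending on $i$, either $\dim W_i\le s^2$ and $\phi_i$ is a sum of $s^2$ squares of elements of $W_i$, or $\dim W_i\le3$ and $\phi_i$ is a nonnegative element of $W_i$.

Next we make the $W_i$ invariant under scaling. Fix a coordinate, and let $\tau\cdot x$ denote $x$ with that coordinate multiplied by $\tau$. Let $W_i'$ consist of all everywhere finite pointwise limits

$$\lim_{\tau\to\infty}h_\tau(\tau\cdot x),$$

where $\tau\mapsto h_\tau$ is a definable curve in $W_i$. This is a vector space of definable functions. Its dimension is at most $\dim W_i$, because the vanishing of determinants of values passes to limits. Replacing $\tau$ by a constant multiple shows that $W_i'$ is invariant under scaling of the chosen coordinate. It also inherits from $W_i$ any invariance under scaling of other coordinates.

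The spaces $W_i'$ still satisfy (∗). To see this, fix $\lambda$ and decompose $F(\lambda\circ(\tau^{-1}\cdot x))$ as in (∗), definably in $\tau$. Then substitute $\tau\cdot x$ for $x$. All the squares and all the $\phi_i$ lie between $0$ and $F(\lambda\circ x)$. So every function in the decomposition has a finite limit at each $x$.

After doing this for every coordinate, each space $W=W_i$ is translation invariant in the variables $u=\ln x$. A basis of $W$ is continuous at some point, hence everywhere by invariance. The translations therefore form a continuous matrix group on $W$, generated by the commuting operators $\partial/\partial u_j$.

These operators have real eigenvalues. Otherwise some element of $W$ would restrict, on a line parallel to an axis, to a nonzero multiple of $e^{\alpha u_j}\cos(\beta u_j+\varphi)$ with $\beta\neq0$. A definable function cannot have infinitely many isolated zeros.

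Hence $W$ is a direct sum of spaces $e^{b\cdot u}\mathcal V_b$, where $b$ is real and $\mathcal V_b$ is a space of polynomials closed under differentiation. Degrees in $\mathcal V_b$ are less than $\dim\mathcal V_b$. So the elements of $W$ have order at most $\dim W$.

It remains to write a nonnegative exponential sum $\phi$ of order at most 3 as an integral of squares of order at most 2. This is clear if $\phi$ is an exponential times a quadratic polynomial, or a nonnegative combination of exponentials. Two cases are left.

* Up to an exponential factor, $\phi=q(u)+ce^\tau$, where $q$ is affine and nonconstant and $\tau$ is a nonzero linear form. Nonnegativity forces $q$ to be a decreasing function of $\tau$, and $c>0$.
* $\phi$ is a combination of three exponentials with a negative coefficient. That exponent must lie strictly between the other two. Up to an exponential factor, $\phi=c_1e^{-b_1\tau}-c_2+c_3e^{b_3\tau}$, with positive constants and a linear form $\tau$.

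In both cases $\phi$ is an exponential times a function $\psi(\tau)\ge0$ that attains its minimum at some $\tau_0$, and $\psi''$ is a positive combination of exponentials. Taylor's formula

$$\psi(\tau)=\psi(\tau_0)+(\tau-\tau_0)^2\int_0^1(1-\sigma)\,\psi''\big(\tau_0+\sigma(\tau-\tau_0)\big)\,d\sigma$$

gives the required representation. □

### 3.2 Exponential sums vary slowly

Under an exponential growth bound, a sum of order $m$ can only resolve distances of about $1/\ln m$. A logarithmic inequality of this kind for polynomials is due to Freud, Giroux and Rahman [10]. The Blaschke product method used below is classical for Müntz systems [6].

**Lemma 3.4** *Let $h$ be a univariate exponential sum of order at most $m$. Put $T=3\ln(4m)$ and*
$$\|h\|^2=\int_{\mathbb R}\frac{h(\tau)^2\,e^{-2|\tau|}}{T\,(T^{-1}+|\tau|)^{2d+2}}\,d\tau.$$
*Then $|h^{(k)}(0)|\le c\,\|h\|\,T^{-d}(2T)^k$ for all $k\ge0$, where $c$ depends only on $d$.*

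*Proof* We may assume $\|h\|=1$. Then all exponents of $h$ lie in $[-1,1]$. The letter $c$ denotes varying constants that depend only on $d$.

The Laplace transform $G(\zeta)=\int_0^\infty h(\tau)e^{-\zeta\tau}d\tau$ extends to a rational function that vanishes at infinity. It has at most $m$ poles $b_j\in[-1,1]$, counted with multiplicity. For $\operatorname{Re}\zeta<-1$, the same rational function equals $-\int_{-\infty}^0h(\tau)e^{-\zeta\tau}d\tau$. The Cauchy–Schwarz inequality gives

$$|G(\zeta)|\le c\,T^{1/2}|\operatorname{Re}\zeta|^{-d-3/2}\qquad(2\le|\operatorname{Re}\zeta|\le T).\tag{3.2}$$

On the strip $|\operatorname{Re}\zeta|\le2$, consider

$$\mathcal B(\zeta)=\prod_j\frac{\sin(\pi(\zeta-b_j)/8)}{\cos(\pi(\zeta+b_j)/8)}.$$

Each factor is bounded and holomorphic on the strip, and has modulus one on its boundary. Its modulus is everywhere at least $\tanh(\pi|\operatorname{Im}\zeta|/8)$. The product $G\mathcal B$ has no poles in the strip, so $|G\mathcal B|\le cT^{1/2}$ there by the maximum principle.

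If $|\operatorname{Im}\zeta|\ge T-2$, then $\pi|\operatorname{Im}\zeta|/4\ge\ln(4m)$, and so $|\mathcal B(\zeta)|\ge(1-\frac1{2m})^m\ge\frac12$. Combining this with (3.2) gives

$$|G(\zeta)|\,|\operatorname{Re}\zeta|^{d+2}\le cT\qquad\text{on the circle }|\zeta|=T.$$

On that circle $|1+T^2/\zeta^2|=2|\operatorname{Re}\zeta|/T$. Apply the maximum principle to $G(\zeta)(1+T^2/\zeta^2)^{d+2}$ outside the circle. It gives $|G|\le cT^{-d-1}$ on $|\zeta|=2T$. The lemma follows from

$$h^{(k)}(0)=\frac1{2\pi i}\oint_{|\zeta|=2T}\zeta^kG(\zeta)\,d\zeta.\qquad\square$$

*Proof of Proposition 3.2* Put $m=s^2+1$ and $T=3\ln(4m)$. Then $4<T\le9\ln(2s)$. If the proposition fails, there is a sequence of examples with $\delta T\to0$. In particular $\delta\to0$, and we may assume $\delta T\le1$.

Write $F_\delta(e^u)=\int h_\omega(u)^2d\omega$ by Lemma 3.3. From $|e^{u_i}-1|\le|u_i|e^{|u_i|}$ we get, with an absolute constant $c$,

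$$F_\delta(e^u)\le c\,(\delta+\|u\|_\infty)^{2d}e^{2d\|u\|_\infty}.$$

Fix $v\ne0$, and restrict each $h_\omega$ to the line $u=\tau v/(d\|v\|_\infty)$. Since $\delta\le1/T$, the norms of these restrictions satisfy

$$\int\|h_\omega\|^2d\omega\le c\int_{\mathbb R}\frac{d\tau}{T(T^{-1}+|\tau|)^2}=2c.$$

Let $\Pi_\omega$ be the Taylor polynomial of $h_\omega$ at the origin, of total degree $d$. Lemma 3.4 bounds the rest of the Taylor series along the line:

$$|h_\omega(\delta v)-\Pi_\omega(\delta v)|\le c_v\|h_\omega\|\,T\delta^{d+1},$$

where $c_v$ depends only on $v$.

Therefore $S_\delta(v)=\delta^{-2d}\int\Pi_\omega(\delta v)^2d\omega$ is finite for every $v$, and so it is an SOS polynomial of degree at most $2d$. By the triangle inequality in $L^2(d\omega)$,

$$\Big|S_\delta(v)^{1/2}-\big(\delta^{-2d}F_\delta(e^{\delta v})\big)^{1/2}\Big|\le\sqrt{2c}\;c_v\,T\delta\longrightarrow0.$$

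But $\delta^{-2d}F_\delta(e^{\delta v})\to P(v)+g(\mathbf 1)$. The cone of SOS polynomials of degree at most $2d$ is closed, so $P+g(\mathbf 1)$ is SOS. This is a contradiction. □

*Proof of Theorem 3.1* Let $C^+$ be the sum of $C$ and the cone of polynomials with nonnegative coefficients. Forming it adds at most 35 blocks of order one. Whenever $\epsilon<\delta^{2d}$, accuracy on the instance $f_\delta(\lambda\circ x)/g(\lambda\circ x)$ implies $F_\delta(\lambda\circ x)\in C^+$. Apply Proposition 3.2 with $\delta=(2\epsilon)^{1/(2d)}$. □

**Remark 3.5** Letting $\epsilon\to0$, we see that these cones of copositive polynomials have no exact lift over any finite product of semidefinite, exponential and power cones. Some bound on the dimension of the extra cones is necessary, since the copositive cone itself is semialgebraic.

**Remark 3.6** Take $n=3$ and $D=4$. With copies of $\mathcal P$, blocks of order polylogarithmic in $1/\epsilon$ suffice. With any finite collection of three-dimensional cones from one o-minimal structure, a block of exponential order is needed.

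## 4 Coefficients of bounded range

The proof of Theorem 3.1 uses arbitrarily large scalings. In this section we bound the scalings that are needed against a semidefinite relaxation. This shows that the factor $B$ in Theorem 2.1(iii) is necessary up to a polynomial.

**Theorem 4.1** *There is an absolute constant $c>0$ such that the following holds. Let $d=2$ and $n\ge3$, or $d=3$ and $n\ge2$, and let $D\ge2d$. If a semidefinite relaxation of size $s$ is $\epsilon$-accurate on all instances of range $B$, then*
$$2s\ge\min\{B^c,\ \exp(c\epsilon^{-1/(2d)})\}.$$

*Proof* Reduce to the two cases of Section 3, and form $C^+$ as before. We regard it as having one block, of order $s'=s+35$.

Let $1/\delta$ be the least integer greater than $\ln(2s'+2)/c_0$. If $\delta^{2d}\le\epsilon$, the second bound holds. So assume $\epsilon<\delta^{2d}$.

Let $I$ be the set of all $\Lambda\ge1$ for which some relaxation with one block of order $s'$ contains $F_\delta(\lambda\circ x)$ for every $\lambda\in[1/\Lambda,\Lambda]^n$. The coefficients of $f_\delta$ and $g$ lie between 1 and an absolute constant. Hence, once $B$ exceeds an absolute constant, $C^+$ shows that

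$$2^{2^B/(4d)}\in I.\tag{4.1}$$

Smaller values of $B$ are covered by decreasing $c$.

We claim that $I$ is bounded. Suppose not. Enumerate the positive rational points as $x_1,x_2,\dots$, and choose $\omega_j>0$ with $\sum_j\omega_jg(x_j)<\infty$. For each integer $\Lambda$, (3.1) provides positive semidefinite matrices of order $s'+1$ with

$$F_\delta(\lambda\circ x_j)=U_\Lambda(\lambda)\bullet V_\Lambda(x_j)\qquad\big(j\le\Lambda,\ \lambda\in[1/\Lambda,\Lambda]^n\big).$$

After a congruence we may assume that $\sum_{j\le\Lambda}\omega_jV_\Lambda(x_j)$ is an orthogonal projection. We may also compress each $U_\Lambda(\lambda)$ to its range. Then

$$\|V_\Lambda(x_j)\|\le1/\omega_j,\qquad\operatorname{tr}U_\Lambda(\lambda)\le\sum_j\omega_jF_\delta(\lambda\circ x_j)<\infty.$$

Along a subsequence, every $V_\Lambda(x_j)$ converges to some $V_j\succeq0$. For each $\lambda$, the matrices $U_\Lambda(\lambda)$ converge along a further subsequence. Thus

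$$\{p\in\mathbb R[x]_{2d}:\ \text{there is }U\succeq0\text{ with }p(x_j)=U\bullet V_j\text{ for all }j\}$$

is a semidefinite relaxation of size $s'+1$ that contains every $F_\delta(\lambda\circ x)$. This contradicts Proposition 3.2 and the choice of $\delta$.

Now we bound $\sup I$. In (1.2) we may factor out the common kernel of the linear parts of $\pi$ and $\mathcal A_1$, so that $w$ has $O(s^2)$ entries. Membership of $\Lambda$ in $I$ is then expressed by the formula

$$\exists(\pi,\mathcal A_1)\ \ \forall(w,Y,x,\lambda)\ \ \exists(w',Y'):\quad\begin{array}{l}\big[\mathcal A_1(w)=YY^T,\ x>0\ \Rightarrow\ \pi(w)(x)\ge0\big]\ \text{ and}\\[2pt] \big[\lambda\in[1/\Lambda,\Lambda]^n\ \Rightarrow\ \mathcal A_1(w')=Y'Y'^T,\ \pi(w')=F_\delta(\lambda\circ\cdot)\big].\end{array}$$

It has three blocks of $O(s^4)$ quantified variables. After clearing denominators, its polynomials have bounded degree and integer coefficients of $O(s)$ bits.

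We use effective quantifier elimination [2, Theorem 14.16]. For one free variable, quantifier blocks of sizes $k_1,k_2,k_3$, degree $e\ge2$ and bit size $\tau$, it gives an equivalent quantifier-free formula whose polynomials have bit size at most $\tau e^{O(k_1)O(k_2)O(k_3)}$.

The finite number $\sup I$ is a root of one of these nonzero polynomials. Cauchy's bound gives

$$\sup I\le2^{2^{(2s)^{c'}}}$$

for an absolute constant $c'$. Comparing with (4.1), we obtain $B\le(2s)^{c'}+\log_2(4d)$. This gives the first bound. □

## 5 Conclusions and future work

For a fixed number of variables, quotients of polynomials with nonnegative coefficients can be minimized over the positive orthant by one semidefinite program. Its size is polynomial in the degree and the inverse relative accuracy, and linear in the number of exponent bits. From quartics in three variables and sextics in two onward, dropping the last dependence costs a block of exponential order. Exponential and power cones do not reduce this cost, while the cone $\mathcal P$ does.

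The constant $c(n)$ in Theorem 2.1 is large, and we make no claim about practical performance. We also make no claim that the exponents in Theorems 3.1 and 4.1 are sharp.

Three questions remain. The first is whether the size can be made polynomial in the number of terms and in $\log D$, which would suit exponents with large denominators. The second is whether Theorem 3.1 extends to matrix relative entropy cones. The third is whether the construction of Section 2 can accommodate general polynomial constraints.
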